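\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Pol}{\mathbf{P}}
\newcommand{\g}{\bm{g}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Contraction to the Noise Floor:\\ Why SAMuon Converges, and How to Prove It in One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
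Spectral-Aware Muon (SAMuon) replaces the singular values of a momentum buffer by prescribed scales between $1$ and $\gamma$. Wu, Yu, Zhang and Woodland proved that its exact-whitening form converges at the rate of Muon on smooth non-convex objectives. Their proof, like the standard proofs for Muon and normalised SGD, splits the error of the buffer into parts and expands each part over the whole training history. We prove the same theorem, under the same assumptions and with every constant unchanged, without any splitting or expansion. The proof rests on one observation: in root-mean-square norm, a momentum update contracts the \emph{excess} of the error over a fixed \emph{noise floor}. This follows in one line from Pythagoras' theorem, and it reduces the analysis of the buffer to an induction with two inequalities. No auxiliary moving average, martingale sum, geometric series or Young's inequality is needed.
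\end{abstract}

\section{Introduction}
\label{sec:intro}

Muon \citep{muon} trains a weight matrix by averaging stochastic gradients in a momentum buffer and setting all singular values of the buffer to one. \citet{samuon} observed that most singular directions tolerate a larger step than the leading one, and proposed SAMuon, which assigns them scales of up to $\gamma\ge1$. Their theoretical result (Theorem F.4 of their paper) bounds the average nuclear norm of the gradient along the trajectory, and yields an $\mathcal{O}(T^{-1/4})$ rate after $T$ iterations.

Most of the work in such a result lies in bounding the \emph{tracking error}, the difference between the buffer and the true gradient. This error has three sources: the initial value of the buffer, the sampling noise, and the drift of the gradient as the weights move. The usual proof separates these sources and sums the effect of each over all past iterations. A second approach uses a one-step recursion for the squared error, but gives up the constants when it applies Young's inequality. We therefore ask: \textbf{can a single one-step estimate handle all three sources together, at no cost in the constants?}

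It can, provided that the error is measured from the right level. Let $\mu$ be the momentum coefficient, and let the \emph{noise floor} $\nu$ be the root-mean-square error that sampling noise alone can sustain. If the error is at most $\nu+b$ before a momentum update, then it is at most $\nu+\mu b$ afterwards. The noise thus drops out of the recursion for the excess $b$. Initialisation only sets the first value of $b$, and drift adds a fixed amount to it at each iteration.

\medskip
\noindent\textbf{Our contributions:}

\smallskip
\noindent\textbf{1) A one-step tracking argument.} We replace the decomposition of the tracking error by the two inequalities \eqref{eq:contract} and \eqref{eq:move}, each of which involves only the current iteration.

\smallskip
\noindent\textbf{2) A short proof of the SAMuon guarantee at full strength.} Together with a standard descent step, this gives exactly the bound of \citet{samuon} (Theorem~\ref{thm:main}). The complete proof is in Section~\ref{sec:proofs} and relies on no result from earlier work. It covers both SAMuon variants and their warmup, and it does not require a full-rank buffer.

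\section{Related work}
\label{sec:related}

\textbf{Proofs by Unrolling.}
The closest work is \citet{samuon}, which extends the Muon analysis of \citet{shen}. It introduces a second moving average, formed from the true gradients, and unrolls one recursion for the noise and another for the bias. The method goes back at least to the analysis of normalised SGD by \citet{cutkosky}, who unroll the error once into initialisation, noise and drift terms. Theirs is the most economical earlier argument we know that can be adapted to give the constants of Theorem~\ref{thm:main}. \citet{kovalev} and \citet{scion} extend the guarantee to general norms. The three-term expansion remains in use in recent work, including \citet{tao} and \citet{peng}; the latter also allow updates whose singular values lie in an interval. We keep the outer frame of these proofs, a descent inequality that telescopes, and remove the expansion.

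\smallskip
\noindent\textbf{Proofs by a Mean-Square Recursion.}
Analyses of stochastic Frank--Wolfe methods \citep{mokhtari}, and some analyses of Muon \citep{chang}, use the orthogonality of the fresh noise followed by Young's inequality. We use the same orthogonality. The Young step, however, enlarges the noise and initialisation terms, so these recursions do not recover Theorem~\ref{thm:main} (Section~\ref{sec:discussion}). Step~1 of our proof, which compares the update with the best direction for the true gradient, is the standard Frank--Wolfe comparison, used for example by \citet{mokhtari}.

\smallskip
\noindent\textbf{Tracking a Moving Target.}
Bounds that combine initialisation, noise and drift are familiar in time-varying stochastic optimisation \citep{cutler}. From that literature we borrow the use of the $L^2$ triangle inequality to account for the movement of the target, as in \citet{wilson}. Our ingredients are therefore classical. What we add is the choice of the excess over the noise floor as the induction variable, which to our knowledge has not been used for Muon-type methods.

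\section{Preliminaries}
\label{sec:preliminaries}

Let $l:\mathbb{R}^{m\times n}\to\mathbb{R}$ be differentiable and let $r=\min(m,n)$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a random matrix $\mathbf{X}$, put
\[
    \rms{\mathbf{X}}=\big(\E\|\mathbf{X}\|_F^2\big)^{1/2}.
\]
This is the norm of the inner product $\E\langle\mathbf{X},\mathbf{Y}\rangle$, and it satisfies $\E\|\mathbf{X}\|_F\le\rms{\mathbf{X}}$.

Fix a starting point $\W_1$, a learning rate $\eta>0$, a momentum coefficient $\mu\in[0,1)$ and a boost $\gamma\ge1$. Starting from $\M_0=\mathbf{0}$, iteration $t$ of the idealised SAMuon update draws a stochastic gradient $\G_t$ and sets
\begin{equation}
\label{eq:update}
    \M_t=\mu\M_{t-1}+(1-\mu)\G_t,
    \qquad
    \W_{t+1}=\W_t-\eta\Q_t .
\end{equation}
The direction $\Q_t$ is built from a singular value decomposition (SVD) of the buffer:
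\begin{equation}
\label{eq:allocation}
    \M_t=\sum_{i=1}^r\lambda_i\,\bm u_i\bm v_i^\top,
    \qquad
    \Q_t=\sum_{i=1}^r s_i\,\bm u_i\bm v_i^\top,
    \qquad
    1\le s_i\le\gamma .
\end{equation}
Here $\lambda_i$, $\bm u_i$, $\bm v_i$ and $s_i$ all depend on $t$, and clearly $\|\Q_t\|_F\le\sqrt r\,\gamma$. With a warmup weight $w_t\in[0,1]$ and a profile rank $k\ge2$, SAMuon takes $s_i=1+w_t(\gamma-1)\min\{1,\log i/\log k\}$. SAMuon-lite takes $s_1=1$ and $s_i=1+w_t(\gamma-1)$ for $i\ge2$. Muon is the case $\gamma=1$. We allow any measurable choice satisfying \eqref{eq:allocation}, and some $\lambda_i$ may vanish.

\section{Convergence by contraction to the noise floor}
\label{sec:convergence}

\subsection{Assumptions}

The three assumptions are those of \citet{samuon}.

\begin{assumption}[$L$-Smoothness]
\label{assum:smooth}
For all $\W,\W'$ we have $\|\nabla l(\W)-\nabla l(\W')\|_F\le L\|\W-\W'\|_F$, and hence, by integration along the segment,
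\begin{equation}
\label{eq:smooth}
    l(\W')\le l(\W)+\langle\nabla l(\W),\W'-\W\rangle+\tfrac L2\|\W'-\W\|_F^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Bounded Variance]
\label{assum:variance}
Write $\mathcal F_t$ for the information available before $\G_t$ is drawn, which includes $\W_t$ and $\M_{t-1}$. At batch size $B$,
\[
    \E[\G_t\mid\mathcal F_t]=\nabla l(\W_t),
    \qquad
    \E\big[\|\G_t-\nabla l(\W_t)\|_F^2\mid\mathcal F_t\big]\le\sigma^2/B .
\]
\end{assumption}

\begin{assumption}[Lower-Bounded Objective]
\label{assum:lower}
There is a finite $l^*$ with $l(\W)\ge l^*$ for all $\W$.
\end{assumption}

Since the steps have bounded length, each $\W_t$ is bounded, and all expectations below are finite.

\subsection{Main convergence theorem}

\begin{theorem}[Ergodic Convergence of Idealised SAMuon; \citealp{samuon}]
\label{thm:main}
Let Assumptions~\ref{assum:smooth}--\ref{assum:lower} hold. For every $T\ge1$, the iterates \eqref{eq:update}--\eqref{eq:allocation} satisfy
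\begin{align}
    \frac1T\sum_{t=1}^T\E\|\nabla l(\W_t)\|_*
    \le{}&\frac{l(\W_1)-l^*}{\eta T}+\frac{Lr\gamma^2\eta}{2}\nonumber\\
    &+\sqrt r\,(1+\gamma)\left(
    \frac{\sigma\sqrt{1-\mu}}{\sqrt{B(1+\mu)}}
    +\frac{\mu\|\nabla l(\W_1)\|_F}{(1-\mu)T}
    +\frac{\sqrt r\,\gamma\eta\mu L}{1-\mu}\right).
    \label{eq:main}
\end{align}
\end{theorem}

The rates stated by \citet{samuon} follow by substitution, which we carry out in Appendix~\ref{app:rates}.

\begin{corollary}[Convergence Rates]
\label{cor:rates}
Suppose that $L$ and $\D=l(\W_1)-l^*$ are positive.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma>0$, $B=1$, $1-\mu=\min\{1,\sqrt{L\D}/(\sigma\sqrt T)\}$ and $\eta=\sqrt{(1-\mu)\D/(rTL)}$, then the left side of \eqref{eq:main} is
\[
    \mathcal O_\gamma\!\left(\sqrt[4]{\frac{r^2L\D\sigma^2}{T}}+\sqrt{\frac{rL\D}{T}}+\frac{\sqrt r\,\sigma}{\sqrt T}\right).
\]
\item If $\sigma=0$, $\mu$ is fixed and $\eta=\sqrt{\D/(rTL)}$, then it is $\mathcal O_{\gamma,\mu}\big(\sqrt{rL\D/T}\big)$.
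\end{enumerate}
The subscripts list the parameters on which the hidden constants depend.
\end{corollary}

\begin{remark}
The noise floor can be found without knowing the answer in advance. A momentum update multiplies the mean-square error by $\mu^2$ and adds at most $(1-\mu)^2\sigma^2/B$. We take $\nu^2$ to be the fixed point of this map.
\end{remark}

\subsection{Detailed proof}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\g_t=\nabla l(\W_t)$ and $\delta=L\eta\sqrt r\,\gamma$, so that $\|\g_{t+1}-\g_t\|_F\le\delta$. Define the numbers $\nu\ge0$ and $b_t\ge0$ by
\begin{equation}
\label{eq:defs}
    (1-\mu^2)\,\nu^2=(1-\mu)^2\sigma^2/B,
    \qquad
    b_1=\|\g_1\|_F,
    \qquad
    b_{t+1}=\mu b_t+\delta .
\end{equation}

\noindent\textbf{Step 1: Descent}\\
Let $\Pol_t$ be $\g_t$ with all $r$ singular values replaced by one, so that $\langle\g_t,\Pol_t\rangle=\|\g_t\|_*$ and $\|\Pol_t\|_F=\sqrt r$. Since $\bm u_i^\top\Pol_t\bm v_i\le1\le s_i$, \eqref{eq:allocation} gives $\langle\M_t,\Pol_t-\Q_t\rangle\le0$. Hence
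\begin{align}
    \|\g_t\|_*
    &\le\langle\g_t,\Q_t\rangle+\langle\g_t-\M_t,\Pol_t-\Q_t\rangle\nonumber\\
    &\le\frac{l(\W_t)-l(\W_{t+1})}{\eta}+\frac{Lr\gamma^2\eta}{2}+\sqrt r\,(1+\gamma)\,\|\g_t-\M_t\|_F ,
    \label{eq:descent}
\end{align}
by \eqref{eq:smooth} for the first inner product and Cauchy--Schwarz for the second.

\medskip
\noindent\textbf{Step 2: Contraction to the Noise Floor}\\
We show by induction that $\rms{\g_t-\M_{t-1}}\le\nu+b_t$. This holds at $t=1$ because $\M_0=\mathbf 0$. Suppose it holds at $t$. In
\[
    \g_t-\M_t=\mu\,(\g_t-\M_{t-1})+(1-\mu)(\g_t-\G_t),
\]
the first summand is determined by $\mathcal F_t$ and the second has mean zero given $\mathcal F_t$. They are therefore orthogonal, and Pythagoras' theorem and \eqref{eq:defs} give
\begin{equation}
\label{eq:contract}
    \rms{\g_t-\M_t}^2
    \le\mu^2(\nu+b_t)^2+(1-\mu^2)\nu^2
    =\nu^2+2\mu^2\nu b_t+\mu^2b_t^2
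    \le(\nu+\mu b_t)^2 .
\end{equation}
The triangle inequality closes the induction:
\begin{equation}
\label{eq:move}
    \rms{\g_{t+1}-\M_t}\le\nu+\mu b_t+\delta=\nu+b_{t+1}.
\end{equation}

\noindent\textbf{Step 3: Telescoping}\\
Take expectations in \eqref{eq:descent}, and use \eqref{eq:contract} and $(1-\mu)b_t=b_t-b_{t+1}+\delta$:
\[
    \E\|\g_t\|_*\le\frac{\E[l(\W_t)-l(\W_{t+1})]}{\eta}+\frac{Lr\gamma^2\eta}{2}
    +\sqrt r\,(1+\gamma)\left(\nu+\frac{\mu\,(b_t-b_{t+1}+\delta)}{1-\mu}\right).
\]
Average over $t=1,\dots,T$. Since $l(\W_{T+1})\ge l^*$, $b_{T+1}\ge0$ and $\nu=\sigma\sqrt{1-\mu}/\sqrt{B(1+\mu)}$, this gives \eqref{eq:main}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\textbf{What the proof removes.}
Table~\ref{tab:compare} compares our treatment of the tracking error with the original one and with that of \citet{cutkosky}. Both earlier arguments derive a formula for the error in terms of the whole history, and then bound its noise and its drift by different means. Here \eqref{eq:contract} and \eqref{eq:move} do all of this, and even the scalar recursion for $b_t$ is never solved. There is also a smaller saving in Step~1: the Frank--Wolfe comparison replaces the detour of \citet{samuon} through $\|\M_t\|_*$, the reverse triangle inequality for the nuclear norm and the conversion between norms.

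\begin{table}[ht]
\caption{\textbf{Ingredients used to bound the average tracking error.} The proof of \citet{cutkosky} is written for normalised SGD, whose buffer obeys the same recursion.}
\label{tab:compare}
\vspace{4pt}
\centering
\small
\begin{tabular}{lccc}
\toprule
 & Wu et al. & Cutkosky and Mehta & This paper\\
\midrule
Auxiliary matrix moving average & yes & no & no\\
Decomposition of the error & two parts & three parts & none\\
Recursions unrolled & 2 & 1 & 0\\
Geometric series summed & 3 & 3 & 0\\
Orthogonality relations used & all pairs of steps & all pairs of steps & one per step\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Why not use the usual mean-square recursion?}
With $a_t=\rms{\g_t-\M_t}^2$, the customary application of Young's inequality (as in \citealp{chang}) reads, in our notation,
\[
    a_{t+1}\le\mu\,a_t+\frac{\mu^2\delta^2}{1-\mu}+\frac{(1-\mu)^2\sigma^2}{B}.
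\]
The contraction factor has weakened from $\mu^2$ to $\mu$. After a square root is taken, the noise term is $\sqrt{1+\mu}\,\nu$ in place of $\nu$, and the initial error decays like $\mu^{t/2}$ in place of $\mu^t$. This is enough for the rates, but not for \eqref{eq:main}. Our proof avoids both losses by adding the noise in the squared norm and the drift in the norm itself.

\smallskip
\noindent\textbf{The induction does not need a linear buffer.}
Unrolling works because $\M_t$ is a fixed linear combination of past gradients, whereas Step~2 looks at only one update. For example, suppose that all true gradients lie in a closed convex set $K$, and that the buffer is projected onto $K$ in Frobenius norm after each update. The linear expansion is then unavailable. The projection cannot increase the distance to $\g_t$, so \eqref{eq:contract} still holds, and Theorem~\ref{thm:main} follows with the same proof.

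\smallskip
\noindent\textbf{Scope.}
Like the original, Theorem~\ref{thm:main} concerns one weight matrix under exact whitening. It does not cover the Newton--Schulz and low-rank approximations used in practice. Its bound also increases with $\gamma$, so it does not explain the empirical advantage of SAMuon over Muon.

\section{Conclusion}
\label{sec:conclusion}

We proved the SAMuon convergence theorem of \citet{samuon}, with its exact constants, from one descent inequality and one induction. A momentum update contracts the excess of the tracking error over the noise floor by a factor of $\mu$, and a weight update raises it by at most $\delta$. The induction uses nothing about the update direction except its bounded length, so it can also replace the unrolling step for other normalised momentum methods under the same assumptions.

\appendix

\section{Derivation of the convergence rates}
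\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Applying \eqref{eq:smooth} with $\W=\W_1$ and $\W'=\W_1-\nabla l(\W_1)/L$ gives $\|\nabla l(\W_1)\|_F\le\sqrt{2L\D}$. Write $\alpha=1-\mu$.

\medskip
\noindent(i) Put $A=\sqrt{rL\D/(\alpha T)}$. Then $\D/(\eta T)=A$ and $Lr\eta=\alpha A$. Also $\sqrt{r\alpha}\,\sigma\le A$, because $\alpha\sigma\le\sqrt{L\D/T}$. The right side of \eqref{eq:main} is therefore at most
\[
    \Big(1+\frac{\gamma^2}{2}+(1+\gamma)^2\Big)A+(1+\gamma)\frac{\sqrt{2rL\D}}{\alpha T}.
\]
The claim follows because $1/\alpha=\max\{1,\sigma\sqrt{T/(L\D)}\}$ gives
\[
    A=\max\left\{\sqrt{\frac{rL\D}{T}},\ \sqrt[4]{\frac{r^2L\D\sigma^2}{T}}\right\},
    \qquad
    \frac{\sqrt{rL\D}}{\alpha T}=\max\left\{\frac{\sqrt{rL\D}}{T},\ \frac{\sqrt r\,\sigma}{\sqrt T}\right\}.
\]

\noindent(ii) Now $\D/(\eta T)=Lr\eta=\sqrt{rL\D/T}$, so the right side of \eqref{eq:main} is at most
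\[
    \left(1+\frac{\gamma^2}{2}+\frac{\mu(1+\gamma)(\sqrt2+\gamma)}{1-\mu}\right)\sqrt{\frac{rL\D}{T}} .\qedhere
\]
\end{proof}

\end{document}
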